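# Forest Harvesting and Closed Sets: An Elementary Proof of the $O(n^2\log n)$ Bound for Grid-Like Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Pathria showed that *Generalized Independent Set* with nonnegative penalties is solvable in polynomial time on bipartite graphs. They deduced that two forest harvesting problems on a grid of $n$ cells are solvable in $O(n^2\log n)$ time. Their reduction to minimum cut is short, but the time bound rests on the push-relabel algorithm and on dynamic trees. This paper proves both results from first principles. The algorithm is a single loop with three steps: search the graph, merge two nodes, or multiply all the numbers by a common factor. One identity proves it correct, and one parity argument bounds its running time. The method is a pared-down form of Orlin's scaling and contraction technique. The contribution is a shorter complete proof, not a faster algorithm.

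**Additional Keywords:** generalized independent set, maximum closure, minimum cut, scaling

## Introduction

Suppose that a forest is divided into cells, each of which must be cut or left standing. The timber has a value, and so does the habitat that remains, which depends on how neighboring cells are treated. Hochbaum and Pathria (1997) studied two models of this decision.

**Problem 1: Cutover Adjacency.** Cutting a cell earns a benefit, and cutting two neighboring cells incurs a cost. Barahona, Weintraub and Epstein (1992) had treated the case in which such pairs are forbidden.

**Problem 2: Edge Effects.** A cell earns one benefit if it is cut and another if it stands. A further benefit is earned at each border between cut and standing forest. This model comes from Hof and Joyce (1992).

Both are instances of *Generalized Independent Set*. The theorem of Hochbaum and Pathria says that, with nonnegative penalties, this problem reduces to a minimum cut on bipartite graphs and is therefore solvable in polynomial time. For $n$ vertices and $O(n)$ edges, and hence for grid-like forests, the time is $O(n^2\log n)$. (One of their sentences omits the sparsity condition, but their derivation uses it.) Time means the number of arithmetic operations and comparisons, and the bound must hold whatever the weights are.

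The reduction is a few lines of algebra, both in their paper and in the more general framework of Hochbaum (2002). The difficulty is in the running time, and the known routes to it each rest on a substantial algorithm.

- Hochbaum and Pathria invoke the push-relabel method of Goldberg and Tarjan (1988), implemented with the dynamic trees of Sleator and Tarjan (1983).
- Orlin and Gong (2019) avoid dynamic trees by combining push-relabel with excess scaling, contraction and a "flow-return forest."
- For planar graphs, Borradaile et al. (2011) reach $O(n\log^3 n)$ using cycle separators and specialized shortest path structures.
- The closest route to the present one is the minimum cost flow algorithm of Orlin (1993). It combines the scaling of Edmonds and Karp (1972) with contraction of arcs of large flow, in the spirit of Tardos (1985).

I take from Orlin the contraction step, the resetting of the scale when the flow vanishes, and the plan of charging each node a logarithmic number of times. I apply them to the closure problem of Rhys (1970), Balinski (1970) and Picard (1976). Working on that problem with an unbalanced flow and a candidate set goes back to Lerchs and Grossmann (1965); see Hochbaum (2001).

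The saving comes from never computing an optimal flow. The flow serves only to measure the error of the candidate set. There are no distance labels, node potentials or shortest paths, and no flow has to be recovered on contracted arcs. The whole analysis consists of Lemmas 1 and 2, and it uses no theorem on flows or linear programming.

The next section defines the harvesting problems. The section after it solves *Generalized Independent Set* on bipartite graphs, and the result is then applied to the forest. An appendix traces a small example.

## The Harvesting Problems as Graph Problems

Let $G=(V,E)$ have a vertex for each cell and an edge for each pair of cells with a common border. Write $n=|V|$ and $m=|E|$. A harvest is a set $S\subseteq V$, and $x$ denotes its 0-1 indicator vector.

**Problem Name:** *Cutover Adjacency*

**Instance:** A graph $G$, real benefits $H_v$, and costs $C_e\ge 0$.

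**Optimization Problem:** Maximize
$$\sum_{v\in V}H_vx_v-\sum_{e=\{a,b\}\in E}C_e\,x_ax_b .$$

**Problem Name:** *Edge Effects*

**Instance:** A graph $G$, real benefits $H_v$ and $U_v$, and border benefits $B_e\ge0$.

**Optimization Problem:** Maximize
$$\sum_{v\in V}\bigl(H_vx_v+U_v(1-x_v)\bigr)+\sum_{e=\{a,b\}\in E}B_e\,|x_a-x_b| .$$

## Closed Sets and the Generalized Independent Set Problem

### The Two Optimization Problems

**Problem Name:** *Generalized Independent Set*

**Instance:** A graph $G$, real weights $W_v$, and penalties $P_e\ge0$.

**Optimization Problem:** Maximize
$$\mathsf{GIS}(S)=\sum_{v\in V}W_vx_v-\sum_{e=\{a,b\}\in E}P_e\,x_ax_b .$$

An infinite penalty can be replaced by $1+\sum_v|W_v|$, since a set that pays this much is worse than the empty set.

A set of nodes in a directed graph is *closed* if no arc leaves it.

**Problem Name:** *Maximum Closure*

**Instance:** A directed graph with real node weights $w(v)$.

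**Optimization Problem:** Find a closed set $X$ maximizing $w(X)=\sum_{v\in X}w(v)$.

### Finding a Maximum Closure

Fix $K\ge2$, an upper bound on the number of nodes plus the number of arcs. The algorithm keeps a nonnegative integer $f$, the *flow*, on each arc. A *move* goes forward along any arc, or backward along an arc of positive flow.

The algorithm also keeps a set $R$ of nodes that is *tight*, meaning that no move leaves it. Equivalently, $R$ is closed and no flow enters it. Define the *excess* and the *error* of a node by
$$\operatorname{ex}(v)=w(v)+f(\text{into }v)-f(\text{out of }v),
\qquad
d(v)=\begin{cases}\ \ \operatorname{ex}(v),& v\notin R,\\ -\operatorname{ex}(v),& v\in R.\end{cases}$$
Let $\mu=\max_v d(v)$, always evaluated in the current state. Call $v$ *bad* if $d(v)>\frac12$.

**Algorithm.** Start with $f=0$ and $R=\emptyset$, and divide the weights by $\max(1,\max_v w(v))$, so that $\mu\le1$. While $\mu>0$, perform the first step below that applies. When $\mu\le 0$, return $R$.

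1. **Repair**, if some node $v$ is bad. Suppose first that $v\notin R$. Let $Q$ be the set of nodes reachable from $v$ by moves that stay outside $R$.

   - If some $u\in Q$ has $\operatorname{ex}(u)<-\frac12$, take a simple path of such moves from $v$ to $u$. Add 1 to $f$ on its forward arcs and subtract 1 on its backward arcs.
   - Otherwise add $Q$ to $R$.

   If $v\in R$, do the same in the mirror image, obtained by reversing the arcs, negating $w$ and complementing $R$. Then mirror back.

2. **Merge**, if some arc has flow greater than $K\mu$. Replace its two ends by one new node whose weight is the sum of theirs. Delete the arcs between them and keep all other arcs, including parallel ones. The new node is in $R$ if the two ends were.

3. **Scale.** Multiply $w$ and $f$ by $2$ if $f\neq0$, and by $1/\mu$ if $f=0$.

A merged node stands for the set of original nodes that it contains.

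**Lemma 1.** *Throughout the algorithm, $f$ is nonnegative and integral, $R$ is tight, and $\mu\le1$. Each Repair reduces the number of bad nodes. If the algorithm stops, $R$ is a maximum closure.*

**Proof:** Summing the excesses over a closed set $X$ gives $w(X)=\operatorname{ex}(X)-f(\text{into }X)$. While $R$ is tight we have $w(R)=\operatorname{ex}(R)$, and therefore
$$w(X)-w(R)=\sum_{v\in X\triangle R}d(v)\;-\;f(\text{into }X). \tag{1}$$
So $R$ is optimal once $\mu\le0$. It remains to check that each step preserves the stated properties and the optimal closed sets.

*Repair.* Mirroring preserves tightness and every error, so assume $v\notin R$. In the first case, the flow changes only on arcs with both ends outside $R$. It stays nonnegative because backward arcs carried at least 1. Only two errors change: $d(v)$ falls by 1 to at most $0$, and $d(u)$ rises by 1 to less than $\frac12$. In the second case, no move leaves $R\cup Q$, and every $u\in Q$ now has error $-\operatorname{ex}(u)\le\frac12$. In both cases $v$ ceases to be bad and every changed error is at most $\frac12$.

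*Merge.* The arc has positive flow, so its ends are on the same side of $R$, and $R$ remains tight. The new error is the sum of two errors, each at most $\frac12$. If $X$ is an optimal closed set, then (1) gives $f(\text{into }X)\le K\mu$. Thus the arc neither enters nor leaves $X$, and merging its ends loses no optimal set.

*Scale.* All weights and errors are multiplied by the same positive factor. The flow is doubled or stays zero, and $\mu\le\frac12$ becomes $2\mu$ or $1$. ∎

**Lemma 2.** *The algorithm stops after $O(K\log K)$ steps and $O(K^2\log K)$ operations.*

**Proof:** Consider the state just after a Scale. Every flow is even. Every flow is also at most $K\mu\le K$, because Merge did not apply and scaling preserves the inequality $f\le K\mu$. Moreover $\mu\ge1/K$, since either $f=0$ and $\mu=1$, or some arc has $1\le f\le K\mu$.

At this moment, give a *mark* to each node with $d(v)\ge1/K$. At least one node is marked, and every bad node is marked. For a marked node, $1/K\le|\operatorname{ex}(v)|\le1$, while $w(v)-\operatorname{ex}(v)$ is an even integer of absolute value at most $K^2$. Hence
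$$1/K\;\le\;|w(v)|\;\le\;K^2+1. \tag{2}$$

During the life of a node, $|w(v)|$ changes only at a Scale, where it at least doubles. By (2), each node receives $O(\log K)$ marks. There are fewer than $K$ Merges, so fewer than $2K$ nodes ever exist. The total number of marks is therefore $O(K\log K)$, and this bounds the number of Scales.

Each Repair reduces the number of bad nodes. There are at most $K$ bad nodes at the start, a Merge creates at most one, and a Scale creates no more than it marks. So there are $O(K\log K)$ Repairs.

Each step, including recomputing the errors, takes at most one graph search and a constant number of passes over the nodes and arcs. This is $O(K)$ operations. ∎

### Bipartite Graphs

**Theorem 1.** *Consider Generalized Independent Set on a bipartite graph with $n$ vertices, $m$ edges, real weights and nonnegative penalties.*

*(a) An optimal set can be found in $O((n+m)^2\log(n+m))$ operations. This is $O(n^2\log n)$ when $m=O(n)$.*

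*(b) The problem also reduces, in linear time, to one minimum $s$-$t$ cut in a network with at most $n+2$ nodes and $n+m$ arcs.*

**Proof:** Let $V_1,V_2$ be the two sides, and write each edge as $e=\{a,b\}$ with $a\in V_1$ and $b\in V_2$. Substitute $y_a=x_a$ and $y_b=1-x_b$. Since $-x_ax_b=y_ay_b-y_a$,
$$\mathsf{GIS}(S)=W(V_2)+\sum_{a\in V_1}\Bigl(W_a-\sum_{e\ni a}P_e\Bigr)y_a-\sum_{b\in V_2}W_b\,y_b+\sum_{e=\{a,b\}}P_e\,y_ay_b . \tag{3}$$

(a) Form a directed graph on $V\cup E$ with an arc from each edge to each of its ends. Give a vertex $v$ the coefficient of the linear term $y_v$ in (3) as its weight, and give an edge $e$ the weight $P_e$.

A closed set consists of a vertex set $Y=\{v:y_v=1\}$ and some of the edges with both ends in $Y$. Since $P_e\ge0$, it is best to take all these edges, and the weight is then $\mathsf{GIS}(S)-W(V_2)$. A maximum closure $R$ therefore gives the optimal set
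$$S=(V_1\cap R)\cup(V_2\setminus R).$$
Apply Lemmas 1 and 2 with $K=\max(2,\,n+3m)$.

(b) Delete the vertices of negative weight, which belong to no optimal set. Rearranging (3) gives
$$W(V)-\mathsf{GIS}(S)=\sum_{a\in V_1}W_a(1-y_a)+\sum_{b\in V_2}W_b\,y_b+\sum_{e=\{a,b\}}P_e\,y_a(1-y_b).$$
This is the capacity of the cut with source side $\{s\}\cup Y$, when the arcs $(s,a)$, $(b,t)$ and $(a,b)$ have capacities $W_a$, $W_b$ and $P_e$. ∎

Part (b) is the reduction of Hochbaum and Pathria. It is included to cover their full statement, and nothing else here depends on it.

## Solving the Harvesting Problems

**Corollary 1.** *Suppose that a forest of $n$ cells is grid-like or, more generally, that its graph is bipartite with $O(n)$ edges. Then Cutover Adjacency with $C_e\ge0$ and Edge Effects with $B_e\ge0$ can be solved in $O(n^2\log n)$ operations.*

**Proof:** A grid is bipartite by the checkerboard coloring, and it has at most $2n$ edges. By Theorem 1(a), it suffices to write each problem as *Generalized Independent Set* on the same graph. The substitutions are those of Hochbaum and Pathria.

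*Problem 1.* Take $W_v=H_v$ and $P_e=C_e$.

*Problem 2.* For 0-1 variables, $|x_a-x_b|=x_a+x_b-2x_ax_b$. So the objective equals $\sum_vU_v+\mathsf{GIS}(S)$ with
$$W_v=H_v-U_v+\sum_{e\ni v}B_e,\qquad P_e=2B_e\ge0 . \qquad ∎$$

A map of contiguous cells has a simple planar graph, and so has at most $3n$ edges. The corollary therefore covers every such map whose graph is bipartite.

## Concluding Remarks

1. The algorithm is also polynomial in the bit model for rational data. Each current weight is a sum of original node weights times a common factor. That factor is $2^j$, with $j=O(K\log K)$, times either the initial normalizing factor or the reciprocal of the absolute value of such a sum. Flows are at most $K$ after a Scale and grow by at most 1 per Repair.

2. The simplification concerns the complete proof. The algebraic reductions were already short, and I do not claim to improve them. What Lemmas 1 and 2 replace is the max-flow min-cut theorem, the analysis of push-relabel, and dynamic trees.

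3. On dense graphs, which do not arise from maps, the bound in Theorem 1(a) is polynomial but is not the best known. By Theorem 1(b), any faster minimum cut algorithm can be used instead. For example, that of Goldberg and Tarjan (1988) gives $O(nm\log(n^2/m))$ for $m\ge n$. Their algorithm is not reproved here.

## Appendix. A Numerical Example

**Instance:** Two cells $a$ and $b$ share a border $e$, with $H_a=3$, $H_b=2$ and $C_e=20$.

**Solution:** The closure instance has arcs $(e,a)$ and $(e,b)$, weights $w(a)=-17$, $w(e)=20$ and $w(b)=-2$, and $K=5$. Each row shows the state after the named step.

| Step | Positive flows | Excesses | $\mu$ |
|---|---|---|---|
| Divide by 20 | none | $a:-\frac{17}{20},\ e:1,\ b:-\frac1{10}$ | $1$ |
| Repair along $(e,a)$ | $f(e,a)=1$ | $a:\frac3{20},\ e:0,\ b:-\frac1{10}$ | $\frac3{20}$ |
| Merge $e$ and $a$ into $c$ | none | $c:\frac3{20},\ b:-\frac1{10}$ | $\frac3{20}$ |
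| Scale by $\frac{20}3$ | none | $c:1,\ b:-\frac23$ | $1$ |
| Repair along $(c,b)$ | $f(c,b)=1$ | $c:0,\ b:\frac13$ | $\frac13$ |
| Scale by 2 | $f(c,b)=2$ | $c:0,\ b:\frac23$ | $\frac23$ |
| Repair by adding $b,c$ to $R$ | $f(c,b)=2$ | $c:0,\ b:\frac23$ | $0$ |

The algorithm returns $R=\{a,e,b\}$. The optimal harvest is $S=\{a\}$, of value 3.
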